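\documentclass{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem*{assSC}{Assumption SC}
\newtheorem*{assASC}{Assumption ASC}
\newtheorem{myalg}{Algorithm}

\def \R{\mathbb{R}}
\def \eps{\varepsilon}
\def \Uad{{U_{\mathrm{ad}}}}
\def \ud{u^\dagger}
\def \pd{p^\dagger}
\numberwithin{equation}{section}

\begin{document}

\title{A short convergence proof for the inexact Bregman method in optimal control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of P\"orner's error estimates for the inexact and discretized Bregman iteration for control constrained problems. The proof compares each iterate with the projection of the current multiplier, and uses neither exact solutions of the subproblems nor error estimates for them. One identity covers both the source condition and the active set condition. It gives a slightly smaller bound than the original argument. We also extend this bound to the last iterate.
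\end{abstract}

\section{Introduction}
This article concerns the problem
\begin{equation}\label{eq:P}\tag{$\mathbf{P}$}
\begin{split}
\text{Minimize} &\quad \frac12\|Su-z\|_Y^2\\
\text{such that} &\quad u\in\Uad:=\{u\in L^2(\Omega):\ u_a\le u\le u_b \text{ a.e.}\}.
\end{split}
\end{equation}
Its data are a bounded measurable set $\Omega\subset\R^n$, bounds $u_a\le u_b$ in $L^\infty(\Omega)$, a bounded linear operator $S$ from $L^2(\Omega)$ to a Hilbert space $Y$, and a target $z\in Y$. The target need not be attainable, and solutions may be bang-bang.

Bregman iteration was developed as a regularization method in \cite{osher,burger}. P\"orner and Wachsmuth \cite{PW} applied it to \eqref{eq:P}, using the functional $\frac12\|u\|^2$ restricted to $\Uad$. They obtained convergence rates under a source condition and under an active set condition taken from \cite{WW}. P\"orner \cite{P} then allowed a discretization $S_h$ in place of $S$, together with inexact solution of the subproblems. His main results, Theorems 4.1 and 4.5 in \cite{P}, bound a weighted sum of squared errors under these two conditions.

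The only proof of these results known to us is the original one. It passes from each iterate to the exact solution of the discrete subproblem, and from there to the exact solution of the continuous subproblem. This requires an a-posteriori estimate and a discretization estimate \cite[Theorem 3.6, Lemma 3.2]{P}, both of which rest on other papers. The active set condition needs a second run of the argument, with two $L^1$-inequalities from \cite[Lemmas 4.11, 4.12]{PW} and an absorption by Young's inequality.

Our aim is to show that all these tools can be dropped. Two observations replace them.
\begin{enumerate}
\item The stopping test for the subproblem says exactly that the iterate $u_k$ is close to the projection of the \emph{updated} multiplier $\lambda_k$ onto $\Uad$. Hence no subproblem has to be analysed.
\item Both regularity conditions give the same linear inequality, Lemma \ref{lem:reg}. It follows from the sign of an integrand.
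\end{enumerate}
What remains is a telescoping sum. This sum is not new: for the exact iteration it appears in \cite[Lemma 3.8, Theorem 4.6]{PW}, following \cite{burger}. The exact iterate equals the projection of $\lambda_k$, as noted in the proof of \cite[Lemma 3.7]{PW}. The idea of accompanying an inexact Bregman step by the point that belongs exactly to the updated multiplier is found in Solodov and Svaiter \cite{SS}; see Yang and Toh \cite{YT} for another two-point criterion. These two papers treat differentiable Bregman functions in finite dimensions.

Section \ref{sec:ass} contains the regularity assumptions and Lemma \ref{lem:reg}, and section \ref{sec:disc} describes the discretization. The main result, Theorem \ref{thm:main}, is proved in section \ref{sec:main}. Section \ref{sec:last}, which is not needed for that proof, derives convergence of the iterates. Section \ref{sec:concl} concludes.

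\paragraph*{Notation.}
Norms and inner products without subscript are those of $L^2(\Omega)$. We write $P$ for the projection onto $\Uad$ and $d:=\|u_b-u_a\|$ for the diameter of $\Uad$. Unless stated otherwise, $c$ stands for constants that depend only on the data of \eqref{eq:P} and on the quantities in the regularity assumption. Results in \cite{P,PW,YT} are numbered as in the arXiv versions.

\section{Assumptions and preliminary results}\label{sec:ass}

\subsection{Optimality conditions}
Fix a solution $\ud$ of \eqref{eq:P} and put $\pd:=S^*(z-S\ud)$. For all $u\in\Uad$ and $\lambda\in L^2(\Omega)$ we have, almost everywhere in $\Omega$,
\begin{align}
\pd\,(u-\ud)&\le0, \label{eq:opt}\\
(\lambda-P\lambda)(u-P\lambda)&\le0. \label{eq:proj}
\end{align}
Integrated over $\Omega$, these are the first order conditions for $\ud$ and $P\lambda$. They hold pointwise because $u$ may be replaced by $\ud$, respectively $P\lambda$, on any measurable set.

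\subsection{Regularity assumptions}
As in \cite{P}, we suppose that one of the following conditions holds.

\begin{assSC}[Source Condition]
We have $\ud=P(S^*w)$ for some $w\in Y$.
\end{assSC}

\begin{assASC}[Active Set Condition]
There are a measurable partition $\Omega=I\cup A$, an element $w\in Y$ and numbers $\kappa,c_A>0$ such that
\begin{enumerate}
\item $\ud=P(S^*w)$ on $I$, and $\pd\neq0$ on $A$,
\item $|\{x\in A:\ 0<|\pd(x)|<s\}|\le c_A s^\kappa$ for all $s>0$,
\item $S^*w\in L^\infty(\Omega)$.
\end{enumerate}
\end{assASC}

For $t>0$ we set
\[
\sigma(t):=0\quad\text{under SC},\qquad \sigma(t):=t^{-\kappa}\quad\text{under ASC}.
\]
The assumptions are used only in the next lemma. It says that $\ud$ is nearly the projection of $S^*w+t\pd$ when $t$ is large.

\begin{lemma}\label{lem:reg}
For all $t>0$ and $u\in\Uad$ we have
\[
(S^*w+t\pd-\ud,\,u-\ud)\le c\,\sigma(t).
\]
\end{lemma}

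\begin{proof}
By \eqref{eq:opt}, the left-hand side is the integral of
\[
f:=(S^*w-\ud)(u-\ud)-t\,|\pd|\,|u-\ud|.
\]
By \eqref{eq:proj}, $f\le0$ wherever $\ud=P(S^*w)$, which settles the case SC. Under ASC, let $M>0$ be an essential bound for $|S^*w-\ud|$ and $u_b-u_a$. Then
\[
f\le(M-t|\pd|)\,|u-\ud|\le M^2.
\]
So $f$ can be positive only on $\{x\in A:\ 0<|\pd(x)|<M/t\}$, and its integral is at most $M^2c_A(M/t)^\kappa$.
\end{proof}

\section{The discretized problem}\label{sec:disc}
Let $S_h:L^2(\Omega)\to Y$, $h\ge0$, be bounded linear operators. We impose the approximation property of \cite[Assumption 3.1]{P}.

\begin{assumption}\label{ass:Sh}
There is a continuous, nondecreasing function $\delta$ with $\delta(0)=0$ such that, for all $h\ge0$ and $u\in\Uad$,
\[
\|(S-S_h)u\|_Y+\|(S^*-S_h^*)(S_hu-z)\|\le\delta(h).
\]
\end{assumption}

The discrete adjoint state $p_h(u):=S_h^*(z-S_hu)$ can be written as
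\[
p_h(u)=\pd-S^*S(u-\ud)+S^*(S-S_h)u+(S^*-S_h^*)(S_hu-z).
\]
Therefore
\begin{equation}\label{eq:cons}
\|p_h(u)-\pd+S^*S(u-\ud)\|\le c\,\delta(h)\qquad\forall u\in\Uad.
\end{equation}

Given $\alpha>0$ and $\lambda\in L^2(\Omega)$, a discrete Bregman step minimizes
$\frac12\|S_hu-z\|_Y^2+\frac\alpha2\|u\|^2-\alpha(\lambda,u)$ over $\Uad$. In \cite{P} the accuracy of a candidate $u$ is measured by
\[
\mathcal B(\alpha,\lambda,u):=\Big(1+\frac1\alpha\Big)\Big\|u-P\Big(\lambda+\frac1\alpha\,p_h(u)\Big)\Big\|,
\]
which vanishes at the minimizer.

\section{Inexact Bregman iteration}\label{sec:iter}
Let parameters $\alpha_k>0$ and tolerances $\eps_k\ge0$ be given. We study Algorithm B of \cite{P}, whose iterates are admissible \cite[section 4.1]{P} and are denoted there by $u_k^{\mathrm{in}}$.

\begin{myalg}\label{alg}
Put $\lambda_0:=0$. For $k=1,2,\dots$
\begin{enumerate}
\item choose $u_k\in\Uad$ with $\mathcal B(\alpha_k,\lambda_{k-1},u_k)\le\eps_k$,
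\item put $\lambda_k:=\lambda_{k-1}+\alpha_k^{-1}p_h(u_k)$.
\end{enumerate}
\end{myalg}

\subsection{Notation and auxiliary results}
We define
\[
\bar u_k:=P\lambda_k,\qquad \gamma_k:=\sum_{i=1}^k\frac1{\alpha_i},\qquad\gamma_0:=0.
\]
The function projected in step 1 is the multiplier $\lambda_k$ of step 2. So the test reads $(1+\alpha_k^{-1})\|u_k-\bar u_k\|\le\eps_k$. Since $1+\gamma_k\le(1+\gamma_{k-1})(1+\alpha_k^{-1})$, it implies
\begin{equation}\label{eq:test}
(1+\gamma_k)\|u_k-\bar u_k\|\le(1+\gamma_{k-1})\eps_k.
\end{equation}
The contributions of regularization, discretization and inexact solution are collected in
\[
\eta_k:=\sigma(\gamma_k)+\gamma_k\delta(h)+(1+\gamma_{k-1})\eps_k.
\]

\subsection{The error estimate under Assumptions SC and ASC}\label{sec:main}

\begin{theorem}\label{thm:main}
Suppose that Assumption \ref{ass:Sh} and one of Assumptions SC and ASC hold. Then, for all $h\ge0$ and $k\ge1$, the iterates of Algorithm \ref{alg} satisfy
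\begin{equation}\label{eq:main}
\sum_{i=1}^k\frac1{\alpha_i}\|u_i-\ud\|^2\le\frac12\|w\|_Y^2+c\sum_{i=1}^k\frac{\eta_i}{\alpha_i}.
\end{equation}
In particular,
\begin{equation}\label{eq:orig}
\sum_{i=1}^k\frac1{\alpha_i}\|u_i-\ud\|^2\le c\left(1+\sum_{i=1}^k\frac{\sigma(\gamma_i)}{\alpha_i}+\sum_{i=1}^kR_i+\sum_{i=1}^kH_i\right),
\end{equation}
where $\rho_i:=(\alpha_i^{-1}+\alpha_i^{-2})^{1/2}$ and
\begin{align*}
R_i&:=\frac{\eps_i}{\alpha_i}+\frac{\gamma_{i-1}\eps_i}{\alpha_i}+\frac{\eps_i^2}{\alpha_i^2}+\frac{\eps_i^2}{\alpha_i},\\
H_i&:=\delta(h)\,\frac{\rho_i+\gamma_{i-1}+\gamma_{i-1}\rho_i}{\alpha_i}+\delta(h)^2\left(\frac{\rho_i^2}{\alpha_i^2}+\frac{\rho_i^2}{\alpha_i}\right).
\end{align*}
\end{theorem}

\begin{proof}
Put $v_0:=w$ and $v_i:=v_{i-1}+\alpha_i^{-1}S(u_i-\ud)$. As $\Uad$ is bounded, $\|v_i\|_Y\le c(1+\gamma_i)$. Summing \eqref{eq:cons} for $u_1,\dots,u_i$ with the weights $\alpha_1^{-1},\dots,\alpha_i^{-1}$ shows that
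\[
\lambda_i=S^*w+\gamma_i\pd-S^*v_i+e_i\qquad\text{with}\quad\|e_i\|\le c\,\gamma_i\delta(h).
\]
Hence
\begin{align*}
(\lambda_i-\ud,\bar u_i-\ud)
={}&(S^*w+\gamma_i\pd-\ud,\bar u_i-\ud)+(e_i,\bar u_i-\ud)\\
&+(v_i,S(u_i-\bar u_i))_Y-(v_i,S(u_i-\ud))_Y.
\end{align*}
On the right, the first term is at most $c\,\sigma(\gamma_i)$ by Lemma \ref{lem:reg}. The second is at most $d\|e_i\|\le c\,\gamma_i\delta(h)$. The third is at most $c(1+\gamma_{i-1})\eps_i$ by \eqref{eq:test}. The last one, with its sign, equals $\alpha_i(v_i,v_{i-1}-v_i)_Y$. Since $2(v_i,v_{i-1})_Y\le\|v_i\|_Y^2+\|v_{i-1}\|_Y^2$, we get
\begin{equation}\label{eq:upper}
(\lambda_i-\ud,\bar u_i-\ud)\le c\,\eta_i+\frac{\alpha_i}2\big(\|v_{i-1}\|_Y^2-\|v_i\|_Y^2\big).
\end{equation}
On the other hand, \eqref{eq:proj} and $u_i,\bar u_i,\ud\in\Uad$ give
\begin{equation}\label{eq:lower}
(\lambda_i-\ud,\bar u_i-\ud)\ge\|\bar u_i-\ud\|^2\ge\|u_i-\ud\|^2-2d\,\|u_i-\bar u_i\|,
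\end{equation}
and $\|u_i-\bar u_i\|\le\eta_i$ by \eqref{eq:test}. Combine \eqref{eq:upper} and \eqref{eq:lower}, divide by $\alpha_i$ and sum over $i$. This proves \eqref{eq:main}.

Finally, $(1+\gamma_{i-1})\eps_i/\alpha_i\le R_i$, and $\gamma_i\le\gamma_{i-1}+\rho_i$ gives $\gamma_i\delta(h)/\alpha_i\le H_i$. So \eqref{eq:orig} follows.
\end{proof}

Under SC, estimate \eqref{eq:orig} is \cite[Theorem 4.1]{P}. Under ASC it implies \cite[Theorem 4.5]{P}, which has the larger number $\gamma_{i-1}^{-\kappa}$ in place of $\gamma_i^{-\kappa}$. In particular our first summand is the finite constant $\alpha_1^{\kappa-1}$, so no convention for $\gamma_0^{-\kappa}$ is needed. Estimate \eqref{eq:main} also shows that the terms containing $\eps_i^2$, $\delta(h)^2$ or $\gamma_{i-1}\rho_i$ can be omitted.

\subsection{Convergence of the iterates}\label{sec:last}
From now on we assume, as \cite{P} does throughout, that $\bar\alpha:=\sup_k\alpha_k<\infty$, and we let $c$ depend on $\bar\alpha$. Dividing \eqref{eq:main} by $\gamma_k$ bounds the smallest of the first $k$ squared errors. The same bound holds for the last one. For the exact method, this step is made in \cite{PW} using the monotonicity of the Bregman distance. We use approximate monotonicity at the points $\bar u_k$, and sum as is done for function values in \cite[Theorem 3.1]{YT}.

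\begin{corollary}\label{cor:last}
Under the assumptions of Theorem \ref{thm:main},
\[
\|u_k-\ud\|^2\le\frac c{\gamma_k}\left(1+\sum_{i=1}^k\frac{\eta_i}{\alpha_i}\right).
\]
\end{corollary}

\begin{proof}
For $i\ge0$ let
\[
D_i:=\max_{u\in\Uad}\Big[(\lambda_i-\ud,u-\ud)-\frac12\|u-\ud\|^2\Big].
\]
The bracket equals $\frac12\|\lambda_i-\ud\|^2-\frac12\|\lambda_i-u\|^2$, so the maximum is attained at $\bar u_i$. (Thus $D_i$ is the Bregman distance of $\ud$ from $\bar u_i$.) Inserting $\bar u_i$ into the maximum defining $D_{i-1}$ and using \eqref{eq:cons}, we find
\begin{align*}
\alpha_i(D_i-D_{i-1})&\le(p_h(u_i),\bar u_i-\ud)\\
&\le(\pd,\bar u_i-\ud)-\|S(\bar u_i-\ud)\|_Y^2+c\big(\delta(h)+\|u_i-\bar u_i\|\big).
\end{align*}
The first two terms are nonpositive, so \eqref{eq:test} gives $\gamma_{i-1}(D_i-D_{i-1})\le c\,\eta_i/\alpha_i$. Moreover, $D_i$ is at most the left-hand side of \eqref{eq:upper}. Hence
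\begin{align*}
\gamma_iD_i-\gamma_{i-1}D_{i-1}&=\gamma_{i-1}(D_i-D_{i-1})+\frac{D_i}{\alpha_i}\\
&\le c\,\frac{\eta_i}{\alpha_i}+\frac12\big(\|v_{i-1}\|_Y^2-\|v_i\|_Y^2\big),
\end{align*}
and therefore $\gamma_kD_k\le\frac12\|w\|_Y^2+c\sum_{i=1}^k\eta_i/\alpha_i$. By \eqref{eq:lower} and \eqref{eq:test},
\[
2\gamma_kD_k\ge\gamma_k\|\bar u_k-\ud\|^2\ge\gamma_k\|u_k-\ud\|^2-2d\,\eta_k.
\]
The claim follows because $\eta_k\le\bar\alpha\,\eta_k/\alpha_k$.
\end{proof}

The next statement contains Corollaries 4.2--4.4 and 4.6--4.8 of \cite{P}. Under ASC, those results assert convergence only for $\min_{i\le k}\|u_i-\ud\|$.

\begin{corollary}\label{cor:conv}
In addition to the assumptions of Theorem \ref{thm:main}, let $\gamma_{k-1}\eps_k\to0$. This holds in particular if $\sum_{i}R_i<\infty$.
\begin{enumerate}
\item If $S_h=S$, then $u_k\to\ud$ in $L^2(\Omega)$.
\item If $k(h)\to\infty$ and $\gamma_{k(h)}\delta(h)\to0$ as $h\to0$, then the iterates computed with $S_h$ satisfy $u_{k(h)}\to\ud$ in $L^2(\Omega)$.
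\item Given $h_{\max}>0$, there are a constant $C$ and indices $k(h)$, $0<h\le h_{\max}$, with $\sum_{i=1}^{k(h)}H_i\le C$ and $k(h)\to\infty$ as $h\to0$. Part 2 applies to every such choice.
\end{enumerate}
\end{corollary}

\begin{proof}
The remark on $R_i$ follows from $\gamma_{k-1}\eps_k\le\bar\alpha R_k$. Since $\gamma_k\ge k/\bar\alpha\to\infty$, the numbers $\beta_i:=\sigma(\gamma_i)+(1+\gamma_{i-1})\eps_i$ tend to zero. Corollary \ref{cor:last} gives
\[
\|u_k-\ud\|^2\le c\left(\frac1{\gamma_k}+\frac1{\gamma_k}\sum_{i=1}^k\frac{\beta_i}{\alpha_i}+\gamma_k\delta(h)\right).
\]
The first two terms do not depend on $h$. They tend to zero, the second being a weighted mean of a null sequence with total weight $\gamma_k\to\infty$. This proves part 2, and part 1 follows by taking $\delta\equiv0$.

For part 3, let $C$ exceed the value of $H_1$ at $h_{\max}$. Let $k(h)$ be the largest $k\le h_{\max}/h$ with $\sum_{i=1}^kH_i\le C$. The index $k=1$ always qualifies, and each fixed $k$ qualifies for small $h$, so $k(h)\to\infty$. Finally,
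\[
\gamma_k^2\,\delta(h)=\delta(h)\sum_{i=1}^k\frac{\gamma_i+\gamma_{i-1}}{\alpha_i}\le2\sum_{i=1}^kH_i.
\]
So every choice as in part 3 satisfies $\gamma_{k(h)}\delta(h)\le2C/\gamma_{k(h)}\to0$.
\end{proof}

\section{Conclusion}\label{sec:concl}
The error estimates of \cite{P} follow from the projection inequality at $\lambda_k$, one pointwise sign argument and one telescoping sum. Regularization, discretization and inexact solution each contribute a single term to the same identity, so no stability theory for the subproblems is required. The resulting one-step estimate also leads to strong convergence of the last iterate under either regularity assumption.

\begin{thebibliography}{9}

\bibitem{burger}
M.~Burger, E.~Resmerita, and L.~He.
Error estimation for Bregman iterations and inverse scale space methods in image restoration.
\emph{Computing}, 81:109--135, 2007.

\bibitem{osher}
S.~Osher, M.~Burger, D.~Goldfarb, J.~Xu, and W.~Yin.
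An iterative regularization method for total variation-based image restoration.
\emph{Multiscale Model. Simul.}, 4:460--489, 2005.

\bibitem{P}
F.~P\"orner.
An inexact iterative Bregman method for optimal control problems.
arXiv:1702.04547, 2017.

\bibitem{PW}
F.~P\"orner and D.~Wachsmuth.
An iterative Bregman regularization method for optimal control problems with inequality constraints.
\emph{Optimization}, 65:2195--2215, 2016. arXiv:1603.05792.

\bibitem{SS}
M.~V. Solodov and B.~F. Svaiter.
An inexact hybrid generalized proximal point algorithm and some new results on the theory of Bregman functions.
\emph{Math. Oper. Res.}, 25:214--230, 2000.

\bibitem{WW}
D.~Wachsmuth and G.~Wachsmuth.
Regularization error estimates and discrepancy principle for optimal control problems with inequality constraints.
\emph{Control Cybernet.}, 40:1125--1158, 2011.

\bibitem{YT}
L.~Yang and K.-C. Toh.
Bregman proximal point algorithm revisited: a new inexact version and its inertial variant.
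\emph{SIAM J. Optim.}, 32:1523--1554, 2022. arXiv:2105.10370.

\end{thebibliography}

\end{document}
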